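# Lower bounds for flatness and proximity with bounded minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $b$ be integral, and let $\Delta$ bound the absolute maximal minors of $A$. Celaya, Kuhlmann, Paat and Weismantel gave flatness and proximity bounds for $Ax\le b$ in terms of such minors. We establish limits on how far these bounds can be improved.

- *Flatness.* For every integer $\Delta\ge3$ there is a polytope without integer points, of dimension $O(\sqrt\Delta)$, whose minors are at most $\Delta$ and whose lattice width is $\lfloor\sqrt{\Delta+1}\rfloor-1$. The earlier examples known to us have width $O(\log\Delta)$. The order $\sqrt\Delta$ is optimal, over all dimensions, among polytopes whose slack vectors span the space of potential differences of a digraph.
- *Proximity.* For $\Delta=5,8,11,\dots$ there is a program in seven variables whose integrality gap is at least $\Delta/(\Delta+1)$ times the largest maximal minor containing the objective. Hence the factor $(\Delta-1)/\Delta$, which is valid for bimodular and for one-equation programs, fails in general.

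## 1. Introduction.

Let $A\in\mathbb Z^{m\times n}$ have rank $n$, let $b\in\mathbb Z^m$, and put $\mathcal P(A,b):=\{x\in\mathbb R^n:Ax\le b\}$. We write $\Delta_k(A)$ for the largest absolute value of a $k\times k$ minor. A polyhedron $\mathcal P$ is *lattice-free* if $\mathcal P\cap\mathbb Z^n=\emptyset$. Its width in direction $a$ and its *lattice width* are
$$w^a(\mathcal P):=\sup_{x,y\in\mathcal P}a^\top(x-y),\qquad w(\mathcal P):=\min_{a\in\mathbb Z^n\setminus\{0\}}w^a(\mathcal P).$$
We start from the following result of Celaya, Kuhlmann, Paat and Weismantel.

**Theorem 1** ([3, Theorems 4 and 6]). *Let $n\ge2$, and let $\mathcal P=\mathcal P(A,b)$ be full-dimensional and lattice-free, with all rows facet-defining. Then some row $a$ satisfies*
$$w^a(\mathcal P)<\tfrac{4n+2}{9}\,\Delta_n(A)-1.$$
*If all $n\times n$ minors lie in $\{0,\pm k,\pm2k\}$ for some integer $k\ge 1$, then some row satisfies $w^a(\mathcal P)\le\Delta_n(A)-2$.*

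Let $W(\Delta)$ be the supremum of the lattice widths of lattice-free polytopes $\mathcal P(A,b)$ with integral data and $\Delta_n(A)\le\Delta$, over all dimensions. It is asked in [3] whether $W(\Delta)$ is finite. Other dimension-free bounds, also linear in $\Delta$, hold for simplices and certain pyramids [7, 8] and for congruency-constrained totally unimodular systems [10].

For facet directions, linear dependence on $\Delta$ is forced by the interval $1\le\Delta x\le\Delta-1$. That interval has lattice width below $1$, so it says nothing about the growth of $W$. The simplex
$$\{x\in\mathbb R^n:\ 2x_i\ge1\text{ for all }i,\ \ \textstyle\sum_ix_i\le n-1\}$$
has lattice width $n/2-1$ and $\Delta=2^n$. It gives $W(\Delta)=\Omega(\log\Delta)$, and we know of no earlier lower bound of larger order. One might therefore hope that arbitrary integer directions improve Theorem 1 exponentially in $\Delta$.

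Our main result rules this out. It attains the same width in the same dimension with minors below $n^2/4$.

**Theorem 2.** *Let $q\ge3$ be an integer and $n=2q-2$. There are $A\in\{0,\pm1\}^{q^2\times n}$ and $b\in\mathbb Z^{q^2}$ such that $\mathcal P(A,b)$ is a full-dimensional lattice-free polytope, all rows are facet-defining, and:*

1. *$w(\mathcal P(A,b))=q-2=n/2-1$;*
2. *$\Delta_k(A)\le\Delta_n(A)=q(q-2)$ for all $k\le n$;*
3. *every feasible basis has determinant $\pm q$.*

*In particular, $W(\Delta)\ge\lfloor\sqrt{\Delta+1}\rfloor-1$ for all $\Delta\ge3$.*

With no assumption on minors, lattice-free polytopes have lattice width at most $n\log^{O(1)}n$ [11], and a recent preprint announces a linear bound [13]. By Theorem 2, assuming $\Delta\le n^2/4$ cannot make this sublinear in $n$. Part 3 shows that a bound in terms of feasible bases alone must be at least linear in their determinants.

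The square root cannot be raised by varying the construction within the following class.

**Definition 1.** A *tension* of a digraph $(V,E)$ is a vector $(p_v-p_u)_{(u,v)\in E}$, where $p\in\mathbb R^V$ is called a *potential*. A full-dimensional polytope $\mathcal P(A,b)$ with all rows facet-defining is of *difference type* if the column space of $(A\mid b)$ is the space of tensions of a digraph with one arc for each row.

These polytopes are hyperplane sections of cones given by inequalities $p_u\le p_v$, where the lattice in the hyperplane may also be subject to congruences. Trees yield all simplices, and complete bipartite graphs yield the polytopes of Theorem 2. Related systems are studied algorithmically in [1].

**Theorem 3.** *There is an absolute constant $C$ such that every lattice-free polytope $\mathcal P(A,b)$ of difference type, with $A$ and $b$ integral, satisfies*
$$w(\mathcal P(A,b))\le C\sqrt{\Delta_n(A)}.$$

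Thus the largest lattice width in this class is $\Theta(\sqrt\Delta)$.

We turn to proximity. For $\alpha\in\mathbb Z^n$, let $\Delta^\alpha(A)$ be the largest absolute determinant formed by $\alpha^\top$ and $n-1$ rows of $A$. Let $x^*$ be an optimal vertex of the relaxation of a feasible integer program. By [3, Theorem 5], some optimal integer solution $z^*$ satisfies $|\alpha^\top(x^*-z^*)|<\frac{4n+2}9\Delta^\alpha(A)$ when $n\ge 2$ and $\alpha\neq0$. If the maximal minors lie in $\{0,\pm k,\pm2k\}$, then [3, Section 8] sharpens this to
$$|\alpha^\top(x^*-z^*)|\le\frac{\Delta_n(A)-1}{\Delta_n(A)}\,\Delta^\alpha(A).\tag{1}$$
Kuhlmann and Xu [9] obtain the same factor for standard-form programs with one equation, and their lower-bound examples attain it for any number of equations. This suggests (1) as the best possible general bound. We show that it is not valid in general.

**Theorem 4.** *Let $\Delta\ge5$ with $\Delta\equiv2\pmod3$. There are $\alpha\in\mathbb Z^7$ and a polytope $\mathcal P(A,b)\subseteq\mathbb R^7$ with integral data such that $\Delta_7(A)=\Delta$, the origin is the only integer point, and*
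$$\max_{x\in\mathcal P(A,b)}\alpha^\top x\ \ge\ \frac{\Delta}{\Delta+1}\,\Delta^\alpha(A)\ >\ \frac{\Delta-1}{\Delta}\,\Delta^\alpha(A).$$

Section 3 proves Theorem 2. The idea is to take a system that traps one variable strictly between $0$ and $1$, and then eliminate that variable. This removes the flat direction and only squares the minors.

The proof of Theorem 3 has three parts. We show that light directed cuts generate the lattice of tensions (Section 4), and that all relations among cuts follow from light relations (Section 5). We then find a character that is small on light cuts and lift it to a flat direction (Section 6 and Appendix A). Section 7 proves Theorem 4.

**Remark 1.** We do not determine the order of $W(\Delta)$ for general polytopes. Nor do our examples refute a facet-width bound of $\Delta-2$, or a proximity bound of $\Delta^\alpha(A)$. ⋄

## 2. Basic Definitions and Notation.

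We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Connectivity of a digraph refers to the underlying undirected graph. The rest of this section fixes the setting of Sections 4–6.

Let $\mathcal P=\mathcal P(A,b)$ be of difference type with digraph $G=(V,E)$, and put $\Delta:=\Delta_n(A)$. Identifying one node from each component does not change the tensions, so we assume that $G$ is connected. An interior point of $\mathcal P$ gives a strictly positive tension, so $G$ is acyclic.

The tension space $T$ has dimension $n+1$, since $\mathcal P$ is not a translated cone. Hence $|V|=n+2$. Put
$$M:=T\cap\mathbb Z^m,\qquad L:=A\mathbb Z^n\subseteq M.$$
The elements of $M$ are the tensions of integral potentials.

The *weight* $\rho(s)$ of $s\in T$ is the determinant of the columns of $A$ together with $s$, computed in a basis of $M$. We choose its sign so that $\beta:=\rho(b)>0$. The linear form $\rho$ is integral on $M$ and has kernel $A\mathbb R^n$. If $s\in M$ and $\rho(s)>0$, then $L+\mathbb Zs$ has index $\rho(s)$ in $M$.

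The map $x\mapsto b-Ax$ takes $\mathbb Z^n$ onto $b+L$ and takes $\mathcal P$ onto
$$K:=\{s\in T:\ s\ge0,\ \rho(s)=\beta\}.$$
As $K$ is non-empty and bounded, every non-zero non-negative tension has positive weight.

Call a linear form $\varphi$ on $T$ *admissible* if it is integral on $L$ and does not vanish on $L$. Then $x\mapsto\varphi(Ax)$ is a non-zero integer direction, so
$$w(\mathcal P)\le2\max_{s\in K}|\varphi(s)|.\tag{2}$$

For $U\subseteq V$, let $\partial U$ be the tension of the indicator function of $U$, and write $\rho(U):=\rho(\partial U)$. We have
$$\partial U+\partial U'=\partial(U\cap U')+\partial(U\cup U').\tag{3}$$
A set $F$ is an *upset* if $\partial F\ge0$. It is *elementary* if, in addition, $F$ and $V\setminus F$ are both non-empty and connected. A *decomposition* of $s\in M$ is a multiset of elementary upsets $F$ whose vectors $\partial F$ sum to $s$.

**Lemma 1.**

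1. *If $U$ and $V\setminus U$ are non-empty and connected, then $|\rho(U)|\le\Delta$.*
2. *Every non-negative tension is a non-negative combination of vectors $\partial F$ with $F$ elementary. If it lies in $M$, then it has a decomposition.*

*Proof.* Spanning trees of $U$ and $V\setminus U$ together form a set $I$ of $n$ arcs. One further arc completes a spanning tree of $G$. Restriction to this tree identifies $M$ with $\mathbb Z^{n+1}$, and it sends $\partial U$ to plus or minus the unit vector of the last arc. Thus $|\rho(U)|=|\det A_I|\le\Delta$.

For the second part, the level sets of a potential reduce the claim to $\partial F$ for an upset $F\ne\emptyset,V$. The components of $F$ are upsets, so we may assume that $F$ is connected. Let $J_1,\dots,J_r$ be the components of $V\setminus F$. Each is adjacent to $F$, so each $V\setminus J_i$ is an elementary upset, and $\partial F=\sum_i\partial(V\setminus J_i)$. ∎

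## 3. Proof of Theorem 2.

Consider
$$\mathcal Q:=\Big\{(x,y)\in\mathbb R^q\times\mathbb R^q:\ x_i\le y_j\text{ for all }i,j,\ \ \sum_ix_i=1,\ \ \sum_jy_j=q-1\Big\}.$$
Eliminating $x_q$ and $y_q$ identifies the solutions of the two equations with $\mathbb R^n$, and their integer solutions with $\mathbb Z^n$. The $q^2$ inequalities become a system $Ax\le b$, where $A$ has entries in $\{0,\pm1\}$ and $b$ is integral.

An integer solution of the equations has some $x_i\ge1$ and some $y_j\le0$. Hence $\mathcal P(A,b)$ is lattice-free.

The point $(\frac1q\mathbf 1,(1-\frac1q)\mathbf 1)$ satisfies all inequalities strictly. To make only $x_i\le y_j$ tight, set $x_i=y_j=\frac12$, set the other entries of $x$ to $\frac1{2(q-1)}$, and set the other entries of $y$ to $1-\frac1{2(q-1)}$. So $\mathcal P(A,b)$ is full-dimensional and every row defines a facet.

*Vertices.* The following points lie in $\mathcal Q$:
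$$u_i:=\Big(\big(1-\tfrac1q\big)\mathbf 1-(q-2)e_i,\ \big(1-\tfrac1q\big)\mathbf 1\Big),\qquad v_j:=\Big(\tfrac1q\mathbf 1,\ \tfrac1q\mathbf 1+(q-2)e_j\Big).$$
Given $(x,y)\in\mathcal Q$, let $\theta:=\max_ix_i$ and put
$$\lambda_i:=\frac{\theta-x_i}{q-2},\qquad\lambda_j':=\frac{y_j-\theta}{q-2}.$$
These $2q$ numbers are non-negative and sum to $1$. The point $\sum_i\lambda_iu_i+\sum_j\lambda_j'v_j$ has slacks $(q-2)(\lambda_i+\lambda'_j)=y_j-x_i$, so it equals $(x,y)$. Thus $\mathcal Q$ is the convex hull of the points $u_i$ and $v_j$.

*Width.* Take a non-zero integral form in $x_1,\dots,x_{q-1},y_1,\dots,y_{q-1}$. If it involves $x_i$, then its values at $u_i$ and $u_q$ differ by at least $q-2$. If it involves $y_j$, then the same holds for $v_j$ and $v_q$. The form $x_1$ ranges over $[1-\frac1q-(q-2),\,1-\frac1q]$. This proves part 1.

*Minors.* Up to sign, a $k\times k$ minor of $A$ is the determinant of a $2q\times2q$ matrix with the following rows:

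- the two sums $\sum_i x_i$ and $\sum_j y_j$;
- $k$ rows $x_i-y_j$;
- $n-k$ unit rows, one for each omitted column of $A$.

Regard the variables as nodes, and add a ground node. A row $x_i-y_j$ is an edge between two variables, and a unit row is an edge to the ground. If these $n$ edges contain a cycle, then the determinant vanishes. Otherwise they form a forest on $n+3$ nodes, with exactly two components $U,U'$ that avoid the ground.

The edge rows, together with one coordinate from $U$ and one from $U'$, form a unimodular change of variables. Suppose that $U$ has $r$ nodes of type $x$ and $s$ nodes of type $y$, and define $r',s'$ in the same way for $U'$. Expanding in the new variables, the minor has absolute value
$$|rs'-r's|.$$
If $U$ or $U'$ is a single node, then this is at most $q\le q(q-2)$. Otherwise both components contain nodes of both types. Then $r,s,r',s'\in[1,q-1]$, and the value is at most $(q-1)^2-1=q(q-2)$.

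When $k=n$ we have $r'=q-r$ and $s'=q-s$, so the value is $q|r-s|$. The two stars on $\{x_1,\dots,x_{q-1},y_q\}$ and $\{x_q,y_1,\dots,y_{q-1}\}$ give $q(q-2)$. This proves part 2.

No inequality involving $x_i$ is tight at $u_i$, and none involving $y_j$ is tight at $v_j$. For a feasible basis, one of $U,U'$ is therefore a single node, and the value is $q$. This proves part 3. For the bound on $W(\Delta)$, take $q=\lfloor\sqrt{\Delta+1}\rfloor+1$. ∎

The slack vectors $(y_j-x_i)$ are tensions of $K_{q,q}$, and they span a space of dimension $n+1=2q-1$. Hence this polytope is of difference type.

**Remark 2.** The polytope $\mathcal Q$ is the direct sum of two dilated simplices that cross at their common centroid. Direct sums are a known source of wide lattice-free bodies; see Averkov and Basu [2] and Codenotti and Santos [4]. What matters here is that this particular sum has polynomially bounded minors. ⋄

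## 4. Light Upsets Generate the Lattice.

We return to the setting of Section 2. A set *separates* two nodes if it contains exactly one of them. As $G$ is acyclic, any two nodes are separated by an upset, and hence, by Lemma 1, by an elementary one.

Let $\mu$ be the least number such that any two nodes are separated by an upset of weight at most $\mu$. Then $1\le\mu\le\Delta$. Call an upset *light* if its weight is at most $\mu$.

**Lemma 2.** *We have $w(\mathcal P)\le2\beta/\mu$.*

*Proof.* Choose nodes $u\neq v$ such that every upset separating them has weight at least $\mu$. For a tension with potential $p$, put $\varphi:=p_u-p_v$. Then $|\varphi(\partial F)|\le\rho(F)/\mu$ for every upset $F$, so $|\varphi|\le\beta/\mu$ on $K$. If $\varphi$ is admissible, then (2) finishes the proof.

Otherwise $\varphi$ is a non-zero multiple of $\rho$. In that case every upset other than $\emptyset$ and $V$ separates $u$ and $v$, and so has weight at least $\mu$. We may then replace $u,v$ by the ends of any arc. This gives an admissible form, because the corresponding row of $A$ is non-zero. ∎

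The next proof adapts an argument of Goemans and Ramakrishnan [6] for submodular minimization under parity constraints.

**Lemma 3.** *The vectors $\partial F$ with $F$ light generate the group $M$.*

*Proof.* Let $\Lambda$ be the group they generate. Let $\mathcal D$ be the closure of the family of light upsets under union and intersection. It consists of upsets and contains $\emptyset$ and $V$.

Consecutive members $X\subset Y$ of a maximal chain in $\mathcal D$ differ by one node. Indeed, a light upset $Z$ separating two nodes of $Y\setminus X$ would give the intermediate set $X\cup(Y\cap Z)$. Hence the vectors $\partial F$ with $F\in\mathcal D$ generate $M$.

Suppose that $\Lambda\ne M$, and choose $F\in\mathcal D$ of least weight with $\partial F\notin\Lambda$. Then $\rho(F)>\mu$. Call $X\in\mathcal D$ *small* if $\rho(X)<\rho(F)$. Every small $X$ has $\partial X\in\Lambda$.

We claim that some $u\in F$ lies in no small subset of $F$. If not, the inclusion-maximal small subsets $X_1,\dots,X_r$ of $F$ cover $F$. For any small $Y\subseteq F$, the set $Y\cap X_i$ is small. This is clear if $Y\subseteq X_i$. Otherwise $Y\cup X_i$ is not small, and (3) gives
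$$\rho(Y\cap X_i)=\rho(Y)+\rho(X_i)-\rho(Y\cup X_i)<\rho(Y).$$
So all intersections of the sets $X_i$ are small. Inclusion–exclusion then gives $\partial F\in\Lambda$, a contradiction. This proves the claim.

Exchanging unions and intersections, the same argument gives a node $v\notin F$ that lies in every small superset of $F$.

Some light upset $Z$ contains $u$ but not $v$. Otherwise the implication $u\in X\Rightarrow v\in X$ would hold for all $X\in\mathcal D$, including $F$. By the choice of $u$ and $v$, neither $Z\cap F$ nor $Z\cup F$ is small. Now (3) gives $\rho(Z)\ge\rho(F)>\mu$, a contradiction. ∎

## 5. Relations among Elementary Upsets.

Let $\varepsilon$ be a real function on the elementary upsets. The *value* of a decomposition is the sum of $\varepsilon$ over its members.

**Lemma 4.** *Suppose that, for each non-negative $s\in M$ with $\rho(s)\le3\Delta$, all decompositions of $s$ have the same value. Then there is a linear form $\varphi$ on $T$ with $\varphi(\partial F)=\varepsilon(F)$ for every elementary $F$.*

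*Proof.* It suffices to show that the hypothesis holds without the restriction on $\rho(s)$. The value is then an additive function on the non-negative elements of $M$, and it extends linearly to $T$.

Suppose instead that $s$ has decompositions of different values, with $\rho(s)$ as small as possible. Then $\rho(s)>3\Delta$. By minimality, two decompositions of $s$ that share a member have the same value. For elementary $F$ with $\partial F\le s$, let $\nu(F)$ be the value of the decompositions of $s$ that contain $F$. By Lemma 1,
$$\partial F+\partial F'\le s\quad\Longrightarrow\quad\nu(F)=\nu(F').\tag{4}$$

Contract all arcs with $s_e=0$, and call the resulting digraph $H$. Every arc of $H$ has $s_e\ge1$. The elementary upsets with $\partial F\le s$ correspond exactly to the elementary upsets of $H$, and we identify them. A partition of $H$ into two connected sets lifts to such a partition of $G$, so part 1 of Lemma 1 applies to it. By (4), upsets whose cuts have no common arc have the same value of $\nu$.

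*Step 1: $H$ has at least three nodes and no cut node.* With two nodes, the decomposition of $s$ would be unique. A cut node would split the arcs into two non-empty classes such that every elementary cut lies in one class. Both classes contain such cuts, so $\nu$ would be constant.

It follows that $\{v\}$ is elementary for every sink $v$ of $H$, and that the complement of $\{u\}$ is elementary for every source $u$. The cuts of the sinks are pairwise disjoint, so they share a value $\nu_+$. Likewise the sources share a value $\nu_-$.

*Step 2: every decomposition of $s$ has value $\nu_+$ or $\nu_-$.* Among the decompositions of a given value, choose one with the most members and, subject to this, with the largest $\sum|F|^2$.

Suppose that two members $F,F'$ *cross*, meaning that they divide the nodes into four non-empty parts. Replace them by decompositions of $\partial(F\cap F')$ and $\partial(F\cup F')$. This preserves the value, since $\rho(F)+\rho(F')\le2\Delta$. Either the number of members grows, or the new members are exactly $F\cap F'$ and $F\cup F'$, in which case $\sum|F|^2$ grows. So no two members cross.

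Let $U$ be inclusion-minimal among the members and their complements. No member separates two nodes of $U$, so every arc inside $U$ has $s_e=0$. There is no such arc in $H$, and $U$ is connected. Thus $U$ is a single sink or source, which proves the step.

*Step 3: $\rho(s)\le3\Delta$.* By Step 2 we have $\nu_+\ne\nu_-$. By (4), every source is therefore joined to every sink by an arc with $s_e=1$. So $s$ has a potential equal to $0$ on all sources and $1$ on all sinks. Any other node would be an inner node of a directed path from a source to a sink. This is impossible, because the potential grows by at least $1$ along each arc.

Hence $H$ is complete bipartite, up to parallel arcs, and $s=\partial Y$ for the set $Y$ of sinks. By Step 1, each side has at least two nodes. Choose a source $u$ and a sink $v$, and put $U:=(Y\setminus\{v\})\cup\{u\}$. The sets $U$, $\{u\}$, $\{v\}$ and their complements are all connected. Therefore
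$$\rho(s)=\rho(U)+\rho(\{v\})-\rho(\{u\})\le3\Delta,$$
a contradiction. ∎

## 6. Proof of Theorem 3.

Write $\|\theta\|$ for the distance from $\theta\in\mathbb R/\mathbb Z$ to zero. The following lemma is proved in Appendix A.

**Lemma 5.** *Let $\Gamma$ be an abelian group of order $N$, let $d:\Gamma\to\mathbb R_{\ge0}$ be subadditive, and let $\lambda\ge200$. Suppose that $d(\gamma_0)\ge1$ for some $\gamma_0$, and that at least $\lambda^{-5}N$ elements satisfy $d(\gamma)\le1/\lambda$. Then there is a non-zero homomorphism $\chi:\Gamma\to\mathbb R/\mathbb Z$ with $\|\chi(\gamma)\|\le\lambda^2d(\gamma)$ for all $\gamma$.*

*Proof of Theorem 3.* Let $F_0$ be an elementary upset of least weight, and put $N:=\rho(F_0)\le\mu$. The group
$$\Gamma:=M/(L+\mathbb Z\,\partial F_0)$$
has order $N$. By Lemma 3, it is generated by the classes of the light upsets. Consequently:

$(*)$ Sums of at most $i$ such classes cover at least $\min\{i+1,N\}$ elements of $\Gamma$.

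Indeed, once this set of sums stops growing, it is closed under adding generators and so equals $\Gamma$.

Define the subadditive function
$$d(\gamma):=\min\{\rho(s)/\beta:\ s\in\gamma,\ s\ge0\}.$$
The class $\gamma_0$ of $b$ has $d(\gamma_0)>1$. To see this, suppose that $s=b+\ell+j\,\partial F_0\ge0$ with $\ell\in L$, $j\in\mathbb Z$ and $\rho(s)\le\beta$. Then $j\le0$, so $b+\ell\ge0$, and $\mathcal P$ contains an integer point.

Together with $(*)$, this gives
$$\beta<N\mu\le\mu^2\le\Delta^2.\tag{5}$$
Put $\lambda:=(\beta/\Delta)^{1/4}$. If $\lambda<200$, then Lemma 2 and (5) give
$$w(\mathcal P)\le2\beta/\mu<2\sqrt\beta=2\lambda^2\sqrt\Delta<80000\sqrt\Delta.$$
If $\beta/\mu\le\sqrt\Delta$, then Lemma 2 gives $w(\mathcal P)\le2\sqrt\Delta$. So we may assume that
$$\lambda\ge200\qquad\text{and}\qquad\beta/\mu^2>\Delta/\beta=\lambda^{-4}.$$

Apply $(*)$ with $i=\lfloor\beta/(\lambda\mu)\rfloor$, noting that $\beta/(\lambda\mu)<N$. The number of elements with $d(\gamma)\le1/\lambda$ is at least
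$$\frac\beta{\lambda\mu}\ \ge\ \frac{\beta}{\lambda\mu^2}\,N\ \ge\ \lambda^{-5}N.$$
Let $\chi$ be given by Lemma 5, and regard it as a homomorphism on $M$. For elementary $F$, let $\varepsilon(F)\in(-\frac12,\frac12]$ represent $\chi(\partial F)$. Then
$$|\varepsilon(F)|\le\lambda^2\rho(F)/\beta.\tag{6}$$

The values of two decompositions of the same tension differ by an integer. If the tension has weight at most $3\Delta$, then by (6) this integer has absolute value at most $6\lambda^2\Delta/\beta=6/\lambda^2<1$. So Lemma 4 extends $\varepsilon$ to a linear form $\varphi$.

The vectors $\partial F$ with $F$ elementary generate $M$, so $\varphi\equiv\chi\pmod1$ on $M$. In particular, $\varphi$ is non-zero and is integral on $L$. Moreover $\varphi(\partial F_0)=\varepsilon(F_0)=0$. Since $L$ and $\partial F_0$ span $T$, the form $\varphi$ does not vanish on $L$. It is therefore admissible.

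By (6) and Lemma 1, we have $|\varphi|\le\lambda^2$ on $K$. Finally, (2) and (5) give $w(\mathcal P)\le2\lambda^2<2\sqrt\Delta$. The theorem follows with $C=80000$, which we have not tried to optimize. ∎

## 7. Proof of Theorem 4.

Write $\Delta=3k+2$ with $k\ge1$. We use the variables $(h,x_1,\dots,x_6)$ and put $\sigma:=\sum_ix_i$. Consider the 27 linear forms
$$x_i,\qquad h-x_i-x_j\quad(i<j),\qquad2h-\sigma+x_i.\tag{7}$$
They correspond to the lines on a cubic surface, or to the vertices of the Schläfli polytope [5, Chapter 16]. This configuration is classical, but we check the facts we need directly.

Let $\alpha$ be the coefficient vector of $t:=3h-\sigma$. The polytope $\mathcal P(A,b)$ is defined by requiring each form in (7) to lie in $[0,1]$, together with
$$x_1+kt\le3k.\tag{8}$$

*Integer points.* An integer point has $x\in\{0,1\}^6$. Suppose that $x$ has both zeros and ones. The forms $2h-\sigma+x_i$ force $\sigma=2h$, so $x$ has at least two zeros and at least two ones. Then two of the forms $h-x_i-x_j$ differ by $2$, which is impossible.

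If $x=0$, then $h=0$. If $x=\mathbf 1$, then $h=3$, and the point $g:=(3,\mathbf 1)$ violates (8) by one. So the origin is the only integer point.

*A fractional point.* At $g$, all forms in (7) equal $1$ and $t=3$. At $r:=(3,2,1,1,1,1,1)$, they lie in $\{0,1,2\}$ and $x_1=t=2$. Hence $g-r/(2k+2)$ is feasible, and its objective value is
$$3-\frac1{k+1}=3\cdot\frac\Delta{\Delta+1}.$$
It remains to show that $\Delta^\alpha(A)=3$ and $\Delta_7(A)=3k+2$.

*Minors.* Put $y_i:=h/2-x_i$ for $i\le6$, and put $y_7:=-h/2$ and $y_8:=\sigma-5h/2$. Then $\sum_{i=1}^8y_i=0$. Up to sign, the 28 sums $y_i+y_j$ are the forms (7) and $t$. In particular,
$$t=-(y_7+y_8),\qquad x_1=-(y_1+y_7).$$
A choice of seven of these forms is thus a graph with seven edges on eight nodes. The map $(h,x)\mapsto(y_1,\dots,y_7)$ has determinant $\pm\frac12$. So the corresponding minor is, up to sign, half the determinant of the unsigned incidence matrix with an all-ones row appended.

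The edge rows are independent exactly when one component is a tree and every other component has a single cycle, of odd length. Let $c$ be the number of cycles, and let $\delta$ be the absolute difference between the sizes of the two colour classes of the tree. The cofactor vector of the edge rows is $2^c$ times a $\pm1$ colouring of the tree, extended by zeros. Hence the minor has absolute value $2^{c-1}\delta$. There are three cases:

- If $c=0$, then $\delta\le6$, with equality only for the star $K_{1,7}$.
- If $c=1$, then the tree has at most five nodes. So $\delta\le3$, with equality only for a triangle together with $K_{1,4}$.
- If $c=2$, then the tree has at most two nodes, so $\delta\le1$.

All these minors are therefore at most $3$, and $3$ is attained by a star containing the edge $78$. In a determinant that contains $t$, row (8) may be replaced by $x_1$. This gives $\Delta^\alpha(A)=3$.

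Now consider a minor consisting of row (8) and six forms from (7). Let $u$ be the cofactor vector of those six forms. They vanish at $u$, the minor equals $\pm(x_1(u)+k\,t(u))$, and $x_1(u)$ and $t(u)$ are integers in $[-3,3]$. If $|t(u)|\le2$, then the minor is at most $2k+3\le3k+2$ in absolute value.

Otherwise we may assume that $t(u)=3$. The six edges and the edge $78$ then form one of the two extremal graphs. Solving for $y$ at $u$ gives the following values.

| Position of the edge $78$ | $(y_7,y_8)$, in some order | $y_1,\dots,y_6$ lie in |
|---|---|---|
| in $K_{1,7}$ | $(-\frac52,-\frac12)$ | $\{\frac12\}$ |
| in the triangle | $(-\frac32,-\frac32)$ | $\{\frac32,\frac12,-\frac12\}$ |
| in $K_{1,4}$ | $(-2,-1)$ | $\{0,1\}$ |

In each case $t(u)-x_1(u)=y_1-y_8>0$. Thus $x_1(u)\le2$, and the minor is at most $3k+2$ in absolute value. The star with centre $8$ has $y_7=-\frac52$ and $x_1(u)=2$, so it attains this bound. Hence $\Delta_7(A)=3k+2$. ∎

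## Appendix A. A character dominated by a subadditive function.

We prove Lemma 5 by a Fourier argument of the kind used in Bogolyubov's lemma; see [12, Chapter 4].

Put $f(\gamma):=e^{-\lambda d(\gamma)}$. For a homomorphism $\chi:\Gamma\to\mathbb R/\mathbb Z$, let
$$\hat f(\chi):=\frac1N\sum_\gamma f(\gamma)\,e^{-2\pi i\chi(\gamma)}.$$
By hypothesis, the mean $\zeta:=\hat f(0)$ is at least $e^{-1}\lambda^{-5}$, and $\Gamma$ is non-trivial.

If $\gamma_1+\dots+\gamma_7=\gamma_0$, then subadditivity gives $f(\gamma_1)\cdots f(\gamma_7)\le e^{-\lambda}$. Averaging over all such tuples and applying Fourier inversion, we obtain
$$\sum_\chi\hat f(\chi)^7e^{2\pi i\chi(\gamma_0)}\le e^{-\lambda}\le\tfrac12\zeta^7.$$
The last step uses $e^\lambda\ge2e^7\lambda^{35}$, which holds for $\lambda\ge200$.

Choose $\chi\ne0$ maximizing $|\hat f(\chi)|$, and write this maximum as $\eta\zeta$. Since $0\le f\le1$, Parseval's identity bounds the sum of all $|\hat f|^2$ by $\zeta$. The zero homomorphism contributes $\zeta^7$ to the sum above, so
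$$\tfrac12\zeta^7\le(\eta\zeta)^5\zeta.$$
Hence $\eta^5\ge\zeta/2\ge1/(2e\lambda^5)$, and so $\eta\ge1/(2\lambda)$.

Fix $\delta\in\Gamma$ and put $g(\gamma):=f(\gamma)-f(\gamma+\delta)$. Subadditivity gives
$$g(\gamma)\le\big(1-e^{-\lambda d(\delta)}\big)f(\gamma)\le\lambda\,d(\delta)f(\gamma).$$
As $g$ has mean zero, the mean of $|g|$ is at most $2\lambda d(\delta)\zeta$. Therefore
$$4\|\chi(\delta)\|\,\eta\zeta\ \le\ \big|1-e^{2\pi i\chi(\delta)}\big|\,|\hat f(\chi)|\ =\ |\hat g(\chi)|\ \le\ 2\lambda\,d(\delta)\,\zeta.$$
It follows that $\|\chi(\delta)\|\le\lambda d(\delta)/(2\eta)\le\lambda^2d(\delta)$. ∎
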